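# Deterrent Honeypot Ratio of Isolated Honeynets in Signaling Games for CPS Defense: Explicit up to Two Hops, Uncomputable from Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker who scouts a cyber–physical system (CPS) sees the surroundings of a node as well as the node itself. This paper studies the honeypot signaling game of Xu et al. when the signal of a node is its $r$-hop neighbourhood. The normal network is fixed, the honeypots form a separate network, both topologies are unrestricted, and ratios are taken in the large-network limit. Each of the two liveness levels has a break-even number of honeypots per normal node, and we assume that these numbers differ. The least ratio that deters all attacks lies between their average over the nodes and their maximum, which is the cost of cloning the network. For $r\le2$ we give this ratio in closed form. For every fixed $r\ge3$ we prove that no algorithm distinguishes networks where it is near the average from networks where it is near the maximum. Hence no algorithm has a better worst-case guarantee than cloning. For suitably small honeypot costs, the same gap holds for the utility-maximizing ratio. A full-information fictitious play approaches equilibrium on every network, but for $r\ge3$ and ratios strictly between the two extremes its convergence time has no computable bound. The negative results use the undecidability theorem behind the refutation of the Aldous–Lyons conjecture.

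## I. Introduction

Honeypots protect a CPS by making every target a possible trap. They are often grouped into honeynets, which are kept apart from production equipment so that a captured decoy cannot serve as a stepping stone [2]. The operator must then decide how many honeypots are needed.

Game theory offers a way to decide. Carroll and Grosu [3] modelled honeypot deception as a signaling game, and Píbil et al. [4] optimized the apparent value of honeypots added to a given network. Xu et al. [1] take the liveness of a node as its signal, hold the behaviour of normal nodes fixed, and derive the equilibria. They locate the best honeypot ratio at one of two explicit thresholds and study fictitious play near it. The larger threshold is the least ratio at which every attack can be made unprofitable. As future work, they propose to account for placement and for the structure of neighbouring nodes.

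We take up the signaling side of that proposal. Once neighbours are visible, a honeypot cannot choose its signal alone, because it is both a decoy and part of the surroundings of other decoys. The defender can always deploy whole copies of the real network. The question is how much can be saved by letting decoys share their surroundings.

Several honeypot placement and disguise problems are NP-hard [5]–[7], as is anonymizing a graph against neighbourhood attacks [8]. These are finite problems that exhaustive search solves. The closest mathematical work concerns graph limits. Csóka [9] proved an undecidability result for limits of sparse graphs. Bowen, Chapman, Lubotzky and Vidick [10], together with the companion paper [11], refuted the Aldous–Lyons conjecture by showing that the value of a local test on finite permutation actions cannot be approximated. Lyons, Terlov and Vidnyánszky [12] deduced that the size of a graph needed to approximate given neighbourhood statistics has no bound computable from the radius and the accuracy.

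These results do not settle the honeypot question. Here the radius and the payoffs are fixed, the input is an actual network and so always has an exact imitation, and we seek the precise limit on approximation. The contributions are as follows.

1. We bound the deterrent ratio for every network and radius. The bounds coincide for $r\le2$. The threshold of [1] remains exact at one hop and needs an explicit correction at two (Theorem 1).
2. For every fixed $r\ge3$ and unequal break-even ratios, no algorithm can tell whether the threshold of [1] is almost sufficient or cloning is almost necessary (Theorem 2). This gap is the largest possible.
3. The same gap holds for the optimal ratio in the sense of [1], if the maintenance cost is small and the signaling cost is small relative to it (Theorem 3).
4. Full-information fictitious play over honeynets of growing size always approaches equilibrium. For $r\ge3$ and ratios inside the gap, neither it nor any other algorithm reaches a certain fixed accuracy in computably bounded time (Theorem 4).

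Section II sets up the game, and Section III analyzes the deterrent ratio. Section IV treats the optimal defense and Section V treats learning. Section VI gives examples, and Section VII concludes.

## II. Signaling Game Model

**Table I. Summary of notation**

| Notation | Meaning |
|---|---|
| $G,\ N,\ r$ | Normal network, its number of nodes, radius of observation |
| $\mathbb M,\ \gamma_m$ | Views occurring in $G$, and their frequencies |
| $x\in\mathcal C$ | Design of the honeynet |
| $a_m$ | Probability of attacking view $m$ |
| $K_+>K_-$ | Break-even ratios of the two levels |
| $\varphi,\ \varphi_j$ | Fraction of $+$ nodes; fraction within distance $j$ of one |
| $\rho_r$ | Deterrent ratio at radius $r$ |

### A. Types, Messages, Actions, and Beliefs

A *network* is a finite nonempty simple graph in which every node has a liveness level $H$ or $L$. It need not be connected, and its degrees are unrestricted. The *$r$-ball* of a node is the subgraph induced by the nodes within distance $r$, rooted at that node. The *view* of the node is the isomorphism class of its $r$-ball, levels included. The level of a view is the level of its root.

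The normal nodes form a network $G$ with $N$ nodes. Let $\mathbb M$ be the set of their views and $\gamma_m$ the fraction with view $m$. As in [1], the defender cannot change these signals.

The honeypots form a separate network $Y$. Let $\nu(Y)$ count the nodes of $Y$ with each view in $\mathbb M$. Two further coordinates, one per level, count the nodes with any other view.

**Definition 1 (Design).** Let $\mathcal C$ be the closure of $\{t\,\nu(Y):t\ge0,\ Y\text{ a network}\}$. An element $x\in\mathcal C$ is a *design*. Its *ratio* $|x|$ is the sum of its coordinates, and $\mathcal C_\rho=\{x\in\mathcal C:|x|=\rho\}$.

A design records the honeypots per normal node when many copies of $G$ are defended. The prior probability of a honeypot is $p=|x|/(1+|x|)$. Counts add under disjoint unions, so $\mathcal C$ is a convex cone and $\mathcal C_\rho=\rho\,\mathcal C_1$ is compact and convex. We write $x(H)$ and $\gamma(H)$ for the total mass at level $H$, and use the same notation for other sets of coordinates.

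The attacker sees the view $m$ of a random node and believes it to be a honeypot with probability $x_m/(x_m+\gamma_m)$. It attacks $m\in\mathbb M$ with probability $a_m$. Any other view reveals a honeypot and is not attacked.

### B. Utility Functions

We keep the payoffs of [1]. All parameters are positive rationals, with $f,h>1$, $\alpha>\beta$, $f\alpha-c_d>\alpha$ and $g\alpha>c_a$.

An attack on a honeypot transfers $v_H=f\alpha$ or $v_L=\alpha$ to the defender. An attack on a normal node transfers $d_H=hg\alpha$ or $d_L=g\alpha$ to the attacker. Each attack costs the attacker $c_a$. Each honeypot costs the defender $\beta$, plus $c_d$ at level $H$. The *break-even ratio* of level $\ell$ is
$$K_\ell=\frac{d_\ell-c_a}{v_\ell+c_a}.$$
A view inherits $v_m,d_m,K_m$ from its level. The utilities per normal node are
$$U_D(x,a)=\sum_{m\in\mathbb M}a_m(v_mx_m-d_m\gamma_m)-\beta|x|-c_d\,x(H),\tag{1}$$
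$$U_A(x,a)=\sum_{m\in\mathbb M}a_m(v_m+c_a)(K_m\gamma_m-x_m).\tag{2}$$

Throughout we assume $K_H\ne K_L$. We call the level with the larger break-even ratio $+$ and the other $-$. Let $\mathbb M_+$ be the set of views in $\mathbb M$ of level $+$. Let $\varphi_j$ be the fraction of nodes of $G$ within distance $j$ of a $+$ node, and put $\varphi=\varphi_0$.

### C. Equilibrium Concept

**Definition 2.** A *$\gamma$-perfect Bayesian Nash equilibrium* ($\gamma$-PBNE) at ratio $\rho$ is a pair $(x,a)\in\mathcal C_\rho\times[0,1]^{\mathbb M}$ of mutual best responses. A pair in this set is an *$\varepsilon$-equilibrium* if neither player can gain more than $\varepsilon$ by deviating.

For $r=0$, with both levels present in $G$, this is the game of [1], and (1) is its network average utility. Put
$$\Psi(x,a)=\sum_{m\in\mathbb M}a_mv_m(x_m-K_m\gamma_m)-c_d\,x(H).\tag{3}$$
At a fixed ratio, $U_D-\Psi$ depends only on $a$. By (2), the attacker's best responses are the minimizers of $\Psi(x,\cdot)$. The $\gamma$-PBNEs are therefore the saddle points of $\Psi$, and they exist by the minimax theorem.

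**Definition 3 (Deterrent ratio).** A design is *deterrent* if $x_m\ge K_m\gamma_m$ for all $m\in\mathbb M$, so that no attack is profitable. The least ratio of a deterrent design is denoted by $\rho_r=\rho_r(G)$.

The *cloning* design $K_+\nu(G)/N$ is always deterrent. At radius zero, isolated honeypots give
$$\rho_0=K_-+(K_+-K_-)\varphi,$$
which equals $p_2/(1-p_2)$ for the threshold $p_2$ of [1]. Summing the constraints in Definition 3 shows that
$$\rho_0\le\rho_r\le K_+ .\tag{4}$$

**Remark 1 (Finite networks).** Let $M(G,n)$ be the least size of a honeynet $Y$ with $\nu_m(Y)\ge K_m\gamma_mnN$ for all $m\in\mathbb M$. This is the number of honeypots needed for $n$ copies of $G$, and finite search computes it. Clearly $M(G,n)\ge\rho_rnN$. Moreover $M(G,n)/(nN)\to\rho_r$. To see this, approximate an optimal design by some $t\,\nu(Y)$, cover the small deficits with copies of $G$, and round the numbers of copies up.

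**Remark 2 (Isolation).** The separation of the two networks is a real restriction. Suppose honeypots could be wired to normal nodes and both $K_\ell$ were integers. Replacing each node of level $\ell$ by $1+K_\ell$ twins, one of them normal, would then attain $\rho_0$ at every radius. This changes the signals of normal nodes, which the $\gamma$-fixed model excludes.

## III. Analysis of the Deterrent Ratio

### A. Up to two hops

**Theorem 1.** For every network $G$ and every $r\ge1$,
$$K_-+(K_+-K_-)\,\varphi_{\lfloor r/2\rfloor}\ \le\ \rho_r\ \le\ K_-+(K_+-K_-)\,\varphi_{r-1}.$$
In particular, $\rho_1=\rho_0$ and $\rho_2=K_-+(K_+-K_-)\varphi_1$.

*Proof.* **Step 1: lower bound.** We use a mass-transport argument, as in [13]. Let $j=\lfloor r/2\rfloor$. In any network $Y$, let $n(y)$ be the number of $+$ nodes within distance $j$ of $y$. Give each $+$ node $u$ the weight
$$\sum_{y:\ \operatorname{dist}(u,y)\le j}\frac1{n(y)}.$$
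Give a $-$ node $y$ weight $1$ if $n(y)=0$, and weight $0$ otherwise.

The weights of the $+$ nodes sum to the number of nodes with $n(y)>0$, so all weights sum to $|Y|$. Since $2j\le r$, the weight of a node is a function $\chi_m$ of its view $m$. Weights are nonnegative, so $\sum_{m\in\mathbb M}\chi_mx_m\le|x|$ for every design. For a deterrent design this gives
$$|x|\ge\sum_{m\in\mathbb M}\chi_mK_m\gamma_m=K_+\varphi_j+K_-(1-\varphi_j).$$

**Step 2: upper bound.** Let $Z$ be the set of nodes of $G$ within distance $r-1$ of a $+$ node. Form $Y_n$ from $n$ copies of $G$ by identifying the copies of each node outside $Z$.

Each copy of $G$ is an induced subgraph of $Y_n$, and its nodes in $Z$ have no neighbours outside it. Every $+$ node therefore keeps its view. Hence
$$K_-\frac{\nu(G)}N+(K_+-K_-)\frac{\nu(Y_n)}{nN}$$
is deterrent. Since $|Y_n|/(nN)\to\varphi_{r-1}$, the bound follows. ∎

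Thus cloning is exactly optimal whenever every node is within $\lfloor r/2\rfloor$ hops of a $+$ node.

### B. Three or more hops

At $r=3$ the two bounds separate. Two decoys can now share a node whose links both of them see, without seeing each other. We distinguish two extreme cases.

**Definition 4.** Let $\delta>0$. The network $G$ is *$\delta$-compressible* if some design has $x_m\ge\gamma_m$ for all $m\in\mathbb M_+$ and $|x|\le\varphi+\delta$. It is *$\delta$-rigid* if every design satisfies $x(\mathbb M_+)\le(1+\delta)\varphi|x|$.

In the first case, $K_-\nu(G)/N+(K_+-K_-)x$ is deterrent. In the second, every deterrent design has $K_+\varphi\le(1+\delta)\varphi|x|$. Therefore
$$\delta\text{-compressible}\ \Rightarrow\ \rho_r\le\rho_0+K_+\delta,\qquad \delta\text{-rigid}\ \Rightarrow\ \rho_r\ge K_+-K_+\delta.\tag{5}$$

We say that an algorithm *distinguishes* two classes if it halts with the correct answer on every member of either class.

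**Theorem 2 (Main theorem).** Fix $r\ge3$ and a rational $\varphi\in(0,1)$. Consider networks whose fraction of $+$ nodes is $\varphi$.

(i) For every $\delta>0$, no algorithm halts on all $\delta$-rigid networks and runs forever on all $\delta$-compressible networks.

(ii) For any fixed payoffs with $K_H\ne K_L$ and any $0<\varepsilon<(K_+-\rho_0)/2$, no algorithm distinguishes $\rho_r\le\rho_0+\varepsilon$ from $\rho_r\ge K_+-\varepsilon$.

The proof uses three lemmas. The first is its only external ingredient.

A *test* consists of a finite alphabet $\Sigma$, an integer $b\ge1$ and a finite decision table. Suppose the letters act as permutations of a finite nonempty set $\Omega$. The table declares each point to pass or fail, according to which words of length at most $b$ over $\Sigma\cup\Sigma^{-1}$ fix that point.

**Lemma 1 ([10], [11]).** From a Turing machine $T$ one can compute a test and a rational $\lambda\in(0,1)$ with the following properties. If $T$ halts, then in some finite action every point passes. If $T$ does not halt, then in every finite action at least a fraction $\lambda$ of the points fail.

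This combines [10, Theorems 1.13 and 7.3] with [11, Theorem 1.1]; see also [12, Theorem 8 and the paragraph after it]. In their terms, a point passes when its stabilizer passes every challenge of positive probability.

Next we describe the surroundings that decoys may share. Let $\mathbb F$ be a finite family of non-isomorphic rooted graphs without levels, each with all its nodes within distance $r-1$ of the root.

**Definition 5 (Scaffold).** A *scaffold* $S=(X,W)$ is a finite graph $X$ with a nonempty set $W$ of nodes, called *gateways*. The gateways must be at pairwise distance at least $r-1$, and the $(r-1)$-ball of each must belong to $\mathbb F$. The *profile* $\pi(S)\in\mathbb N^{\mathbb F}$ counts the gateways with each ball. The *support* of $S$ is the support of $\pi(S)$, and its *cost* is $\kappa(S)=|X|/|W|$.

Every member of $\mathbb F$ is a scaffold with its root as the only gateway. A disjoint union of scaffolds is a scaffold.

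**Lemma 2.** Fix $r\ge3$. From a Turing machine $T$ and an integer $C\ge1$ one can compute integers $s,E\ge1$ and a family $\mathbb F$, whose members have at most $2^E$ nodes, with the following properties. If $T$ halts, some scaffold has cost at most $s$. If $T$ does not halt, every scaffold has cost at least $CsE$.

*Proof.* See the Appendix. ∎

The third lemma turns scaffolds into networks. Put $\sigma=\varphi/(1-\varphi)$, and fix a rational $q>1$ with $q^2\le1+\delta$.

**Lemma 3.** From a scaffold $S=(X,W)$ with $\kappa(S)\ge1/(\sigma(q-1))$ one can compute a network $G(S)$, with fraction $\varphi$ of $+$ nodes, such that:

(i) If every scaffold with support contained in that of $S$ has cost at least $\kappa(S)/q$, then $G(S)$ is $\delta$-rigid.

(ii) If there are an integer $n'\ge1$ and a scaffold $S'=(X',W')$ with $\pi(S')\ge n'\pi(S)$ and $|X'|\le\delta n'|X|$, then $G(S)$ is $\delta$-compressible.

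*Proof.* Let $k=\lceil\sigma\kappa(S)\rceil$. The hypothesis on the cost gives
$$\sigma\kappa(S)\le k\le q\sigma\kappa(S).\tag{6}$$
Choose $n\ge1$ such that $nk|W|/\sigma$ is an integer. Take $n$ copies of $X$ and add isolated nodes until there are $nk|W|/\sigma$ nodes, which (6) permits. Give all of them level $-$. Then attach $k$ new leaves of level $+$ to every gateway. This is $G(S)$. Its fraction of $+$ nodes is $\varphi$, and its size satisfies $N\ge n|X|$.

Leaves at different gateways are at distance at least $r+1$. A leaf whose gateway has ball $B$ therefore sees exactly $B$ with $k$ leaves attached to its root. Call this view $B^k$. It determines $B$, and $\mathbb M_+$ consists of the views $B^k$ with $B$ in the support of $S$.

(i) Let $Y$ be any network. Call a node *convincing* if its view is in $\mathbb M_+$, and suppose there are $n_+>0$ such nodes. Each has exactly one neighbour. Let $W_Y$ be the set of these neighbours, and let $X_Y$ be the subgraph induced by the $-$ nodes of $Y$.

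Let $u$ be convincing, with view $B^k$ and neighbour $w$. Every node within distance $r-1$ of $w$ in $X_Y$ is visible from $u$, so the $(r-1)$-ball of $w$ in $X_Y$ is $B$. Suppose another $w'\in W_Y$ were within distance $r-2$ of $w$. A convincing leaf at $w'$ would then be a $+$ node visible from $u$ and not adjacent to $w$. The view $B^k$ contains no such node.

Hence $(X_Y,W_Y)$ is a scaffold with support contained in that of $S$. Also $n_+\le k|W_Y|$. By the hypothesis and (6),
$$|Y|\ge n_++\frac{\kappa(S)}q\cdot\frac{n_+}k\ge n_+\Bigl(1+\frac1{q^2\sigma}\Bigr)\ge\frac{n_+}{q^2\varphi}.$$
So $n_+\le(1+\delta)\varphi|Y|$ for all $Y$. This inequality passes to multiples and limits.

(ii) Give $X'$ level $-$. For each $B$, select exactly $n'\pi_B(S)$ gateways with ball $B$, and attach $k$ leaves of level $+$ to each. Call the result $Y$, and put $x=n\,\nu(Y)/(n'N)$. Then $x_{B^k}=nk\pi_B(S)/N=\gamma_{B^k}$, and
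$$|x|=\frac{nk|W|}N+\frac{n|X'|}{n'N}\le\varphi+\delta.\qquad∎$$

Lemmas 2 and 3 do not yet give a reduction. A rigid network requires a nearly optimal scaffold, which we cannot compute, and the profile of the cheap scaffold in Lemma 2 is unknown. We therefore use the supposed algorithm itself to guide the construction. The decomposition below is the greedy one from set covering [14]. The loop that enlarges a library resembles that of [12, Theorem 13].

*Proof of Theorem 2.* Part (ii) follows from (i) and (5). To prove (i), suppose that an algorithm $\mathcal A$ halts on all $\delta$-rigid networks and on no $\delta$-compressible one. We will decide whether a given machine $T$ halts.

**Step 1: parameters.** Let $C_1=1+\lceil\log_q2\rceil$, and fix an integer
$$C\ge\max\{2C_1/\delta,\ 1/(\sigma(q-1))\}.$$
Apply Lemma 2, and put $\Lambda=CsE$ and $J=C_1E$. Then
$$2sJ/\Lambda\le\delta.\tag{7}$$
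If $\mathbb F$ is empty, $T$ does not halt. Assume that it is nonempty.

The *grade* of a scaffold is $\lfloor\log_q\kappa(S)\rfloor$. Scaffolds of cost at most $2^E$ have at most $J$ different grades. We maintain a finite *library* of such scaffolds, initially the members of $\mathbb F$.

**Step 2: pools.** A *target* is a vector $z\in\mathbb N^{\mathbb F}$ with $|\mathbb F|\le|z|\le2|\mathbb F|$. There are finitely many targets. Decompose each one as follows, starting from the remainder $z$.

Among the library scaffolds whose support lies in that of the remainder, choose one of least grade. One exists because the library contains $\mathbb F$. Subtract the largest multiple of its profile that keeps the remainder nonnegative, and repeat until the remainder is zero. Each step shrinks the support, so we obtain a finite sum $z=\sum_it_i\pi(S_i)$ with positive rational $t_i$.

Let $n$ be a common denominator of the $t_i$. For each grade $j$ that occurs, let $z^{(j)}$ be the part of the sum coming from grade $j$. The *pool* $P_{z,j}$ is the disjoint union of $nt_i$ copies of each $S_i$ of that grade. Its profile is $nz^{(j)}$. Its cost is a weighted average of the costs of its parts, so its grade is $j$.

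Call a scaffold an *improvement* if, for some pool, its support lies in the pool's support and its grade is below the pool's grade. No library scaffold is an improvement. Indeed, when the first scaffold of grade $j$ was chosen, the support of the remainder contained that of $P_{z,j}$, and $j$ was the least available grade.

**Step 3: the decision procedure.** Repeat the following round.

If the library contains a scaffold of cost below $\Lambda$, answer "$T$ halts". Otherwise every pool $P$ has cost at least $\Lambda\ge C$, so $G(P)$ is defined. Run $\mathcal A$ on all the networks $G(P)$, and in parallel enumerate all scaffolds in search of an improvement. If all runs of $\mathcal A$ halt first, answer "$T$ does not halt". If an improvement is found first, add it to the library, recompute the pools and begin a new round.

**Step 4: termination.** Suppose that no improvement exists. For a pool $P$ of grade $j$, every scaffold with support in that of $P$ then has cost at least $q^j>\kappa(P)/q$. By Lemma 3(i), every $G(P)$ is $\delta$-rigid, and all runs of $\mathcal A$ halt. Hence each round ends.

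Whether a scaffold is an improvement depends only on its support and grade. By Step 2, each added scaffold thus has a pair of support and grade that is new to the library. There are at most $2^{|\mathbb F|}J$ such pairs, so there are finitely many rounds.

**Step 5: correctness.** The answer "$T$ halts" is correct by Lemma 2. It remains to show that the other answer is never given when $T$ halts.

In that case there is a scaffold $S^*=(X^*,W^*)$ of cost at most $s$. The vector
$$z_B=\bigl\lfloor 2|\mathbb F|\,\pi_B(S^*)/|W^*|\bigr\rfloor$$
is a target. In any round that runs $\mathcal A$, some grade $j$ has $|z^{(j)}|\ge|\mathbb F|/J$. The pool $P=P_{z,j}=(X,W)$ then has $|X|\ge\Lambda n|\mathbb F|/J$.

Let $S'=(X',W')$ consist of $2n|\mathbb F|$ copies of $S^*$. Then $\pi(S')\ge|W^*|\,nz\ge|W^*|\,\pi(P)$. By (7),
$$|X'|\le2n|\mathbb F|\,s\,|W^*|\le\frac{2sJ}{\Lambda}\,|W^*|\,|X|\le\delta\,|W^*|\,|X|.$$
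Lemma 3(ii) with $n'=|W^*|$ shows that $G(P)$ is $\delta$-compressible, so $\mathcal A$ does not halt on it.

The procedure therefore decides the halting problem, which is impossible. ∎

**Corollary 1.** Under the hypotheses of Theorem 2(ii):

(i) If $c<K_+/\rho_0$, no algorithm always returns a rational number in $[\rho_r,c\rho_r]$. Cloning achieves $c=K_+/\rho_0$.

(ii) For every computable function $F$ there is a network $G$ with $\rho_r\le\rho_0+\varepsilon$ such that $M(G,n)\ge(K_+-\varepsilon)nN$ for all $n\le F(N)$.

*Proof.* For (i), choose $\varepsilon$ so small that $c(\rho_0+\varepsilon)<K_+-\varepsilon$, and apply Theorem 2(ii). The guarantee for cloning is (4).

For (ii), the condition on $M(G,n)$ is decidable. By Remark 1, it holds whenever $\rho_r\ge K_+-\varepsilon$. If it failed whenever $\rho_r\le\rho_0+\varepsilon$, it would distinguish the two classes. ∎

Part (ii) says that the savings from sharing may appear only at a scale that no computable function bounds.

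## IV. Optimal Defense Strategy

Following [1], the defender now chooses the ratio to maximize its equilibrium utility. It may leave some views undeterred.

**Definition 6.** An *optimal ratio* is the ratio of a $\gamma$-PBNE that maximizes $U_D$ among all $\gamma$-PBNEs at all ratios.

Let $a$ be a best response to $x$. Let $\xi$ be the total $\gamma$-mass of the views with $x_m<K_m\gamma_m$, which are attacked with probability one. We have $a_mx_m\le a_mK_m\gamma_m$ for every $m$, and $v_mK_m-d_m=-c_a(1+K_m)$. Hence
$$U_D(x,a)\le-\beta|x|-c_a\xi.\tag{8}$$
The set of all $\gamma$-PBNEs is closed, so (8) shows that an optimal ratio exists.

**Theorem 3 (Optimal ratio).** Fix $r\ge3$, a rational $\varphi\in(0,1)$, parameters $\alpha,f,g,h,c_a$ with $K_H\neq K_L$, and $0<\varepsilon<(K_+-\rho_0)/2$. There is $\eta>0$ such that the following holds whenever $\beta\le\eta$ and $c_d\le\eta\beta$. Among networks with fraction $\varphi$ of $+$ nodes, no algorithm distinguishes those whose optimal ratios are all at most $\rho_0+\varepsilon$ from those whose optimal ratios are all at least $K_+-\varepsilon$.

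*Proof.* Choose $\delta\in(0,1)$ with $3K_+\delta\le\varepsilon$. Choose $\eta$ such that
$$2\eta\Bigl(1+\frac{hg}{\delta K_-}\Bigr)\le\delta,\qquad3\eta K_+\le\delta\varphi c_a.$$

**Step 1: a good equilibrium.** Let $x^\circ$ be deterrent with ratio $\rho_r$. Let $(x,a)$ be a $\gamma$-PBNE at ratio $\bar\rho=(1+\delta)\rho_r\le2K_+$. The defender does not gain by switching to $(1+\delta)x^\circ$, so
$$\sum_ma_mv_mx_m\ge(1+\delta)\sum_ma_mv_mK_m\gamma_m-c_d\bar\rho.$$
Since $a_mx_m\le a_mK_m\gamma_m$, it follows that $\sum_ma_m\gamma_m\le c_d\bar\rho/(\delta\alpha K_-)$. By (1),
$$U_D(x,a)\ge-\beta\bar\rho-c_d\bar\rho\Bigl(1+\frac{hg}{\delta K_-}\Bigr)\ge-\beta(\rho_r+2K_+\delta).\tag{9}$$

**Step 2: the optimum.** An optimal pair $(x^*,a^*)$ has at least this utility. Comparing (8) and (9) gives
$$|x^*|\le\rho_r+2K_+\delta,\qquad\xi\le3\beta K_+/c_a\le\delta\varphi.$$
If $G$ is $\delta$-compressible, (5) gives $|x^*|\le\rho_0+\varepsilon$. If $G$ is $\delta$-rigid, then
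$$(1+\delta)\varphi|x^*|\ge x^*(\mathbb M_+)\ge K_+(\varphi-\xi)\ge K_+\varphi(1-\delta),$$
so $|x^*|\ge K_+(1-2\delta)\ge K_+-\varepsilon$. Theorem 2(i) completes the proof. ∎

**Remark 3.** The same proof applies if the defender can commit to the whole design. Step 2 uses only that $a^*$ is a best response and that the utility is at least (9).

## V. Fictitious Play Learning for the Signaling Game

### A. Fictitious Play Learning

Fix a rational ratio $\rho>0$. Let $\bar x^t$ and $\bar a^t$ be the averages of the strategies used in rounds $1,\dots,t$. In round $1$ the defender uses isolated $L$ honeypots and the attacker attacks nothing. In round $t+1$:

1. The defender plays the design $\rho\,\nu(Y)/|Y|$ that maximizes $U_D(\cdot,\bar a^t)$ over networks $Y$ with at most $t$ nodes.
2. The attacker attacks exactly the views with $\bar x^t_m<K_m\gamma_m$.

Ties are broken by a fixed computable rule, so every round is a finite computation. Each player observes the other's whole strategy. We make no claim about the sampled version in [1, Algorithm 1].

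### B. Convergence analysis

**Theorem 4.** (i) For every network, radius and rational ratio $\rho>0$, the distance from $(\bar x^t,\bar a^t)$ to the set of $\gamma$-PBNEs tends to zero.

(ii) Fix $r\ge3$, a rational $\varphi\in(0,1)$, any payoffs with $K_H\ne K_L$, and a rational $\rho\in(\rho_0,K_+)$. Put $\varepsilon=\alpha\varphi(K_+-\rho)/8$. No algorithm returns, for every network with fraction $\varphi$ of $+$ nodes, a finite list of rational pairs in $\mathcal C_\rho\times[0,1]^{\mathbb M}$ that contains an $\varepsilon$-equilibrium. In particular, no computable function of $N$ bounds the first round in which $(\bar x^t,\bar a^t)$ is an $\varepsilon$-equilibrium.

*Proof.* (i) We use two standard facts about the best-response inclusion $\dot z\in\mathrm{BR}(z)-z$ of the zero-sum game (3). First, along every solution the duality gap at time $t$ is at most $e^{-t}$ times its initial value [15]. Second, the limit set of a bounded perturbed solution is invariant: each of its points lies on a solution that stays in the set for all positive and negative times [16, Lemma 3.5 and Theorem 3.6].

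The designs $\rho\,\nu(Y)/|Y|$ are dense in the compact set $\mathcal C_\rho$. The defender's loss from the restriction $|Y|\le t$ therefore tends to zero, uniformly in $a$. By compactness, the distance from $(\bar a^t,x^{t+1})$ to the graph of the exact best-response map tends to zero. Hence the averages, interpolated with step sizes $1/t$, form a bounded perturbed solution in the sense of [16].

The duality gap is bounded. Following a solution backwards from a limit point thus shows that the gap vanishes there.

(ii) Let $\psi(x)=\min_a\Psi(x,a)$ and $V_0=-c_dK_H\gamma(H)$. Let $\Delta_\ell$ be the sum of $\max\{K_m\gamma_m-x_m,0\}$ over the views in $\mathbb M$ of level $\ell$. We have $x(H)\ge K_H\gamma(H)-\Delta_H$ and $v_H-c_d>\alpha=v_L$. Hence
$$\psi(x)=-v_H\Delta_H-v_L\Delta_L-c_d\,x(H)\le V_0-\alpha(\Delta_H+\Delta_L).$$
Choose $\delta>0$ with $\alpha\varphi\rho\delta\le2\varepsilon$, $c_dK_+\delta\le2\varepsilon$ and $\rho_0+K_+\delta\le\rho$.

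If $G$ is $\delta$-rigid, every $x\in\mathcal C_\rho$ has $\Delta_+\ge\varphi(K_+-(1+\delta)\rho)$. Thus $\psi(x)\le V_0-6\varepsilon$.

If $G$ is $\delta$-compressible, some deterrent design has ratio at most $\rho_0+K_+\delta$. Its mass at level $L$ is at least $K_L\gamma(L)$, so its mass at level $H$ is at most $K_H\gamma(H)+K_+\delta$. Adding isolated $L$ honeypots up to ratio $\rho$ shows that $\max_{\mathcal C_\rho}\psi\ge V_0-2\varepsilon$.

At each view, the attacker's regret in (2) is at least its regret in the game (3). Every $\varepsilon$-equilibrium $(x,a)$ of a $\delta$-compressible network therefore satisfies
$$\psi(x)\ge\Psi(x,a)-\varepsilon\ge\max_{\mathcal C_\rho}\psi-2\varepsilon\ge V_0-4\varepsilon.$$
Evaluating $\psi$ on the list would distinguish the two classes, contrary to Theorem 2(i). ∎

## VI. Illustrative Examples

We use the parameters of [1]: $\alpha=10$, $\beta=5$, $c_d=80$, $c_a=10$, $g=h=2$ and $f=10$. Then $K_H=3/11$ and $K_L=1/2$, so the $+$ level is $L$. Take one $L$ node and nineteen $H$ nodes. For every topology, $\rho_0=\rho_1=25/88$.

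**Case 1: a star with the $L$ node at the centre.** Here $\varphi_1=1$, so $\rho_r=1/2$ for all $r\ge2$. A second hop of observation raises the required number of honeypots by 76%, and cloning is optimal.

**Case 2: a ring.** Here $\varphi_1=3/20$ and $\varphi_2=5/20$. Theorem 1 gives $\rho_2=27/88$ and $27/88\le\rho_3\le29/88$.

The upper bound is not attained. In an eight-node ring with two opposite $L$ nodes, both have the correct three-hop view, at a cost of four nodes each. Using this ring in Step 2 of the proof of Theorem 1 gives $\rho_3\le28/88$. This is a simple instance of the sharing whose extent, by Theorem 2, cannot be computed in general.

## VII. Conclusion

For isolated honeynets in the large-network limit, with unequal break-even ratios, the radius of the attacker's view decides whether the deterrent ratio can be computed. Up to two hops it has a closed form. From three hops on, no algorithm improves on the worst-case guarantee of cloning, even though full-information fictitious play approaches equilibrium on every network.

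These are worst-case results. The hard networks are specially constructed, may be disconnected and have no common degree bound. It remains to determine which engineering restrictions, such as planarity, restore computability. We also leave open the utility-maximizing ratio at radius two, and the case in which a limited number of links between honeypots and normal nodes is allowed.

## Appendix: Proof of Lemma 2

Take the test $(\Sigma,b)$ and the number $\lambda$ from Lemma 1. Let $R\ge1$ be an integer to be chosen last, and put $R'=4(R+1)b$.

Encoding actions by unlabelled graphs and completing partial permutations are standard devices (see [12, Appendix A]). Here the encoding must also let a ball of fixed radius certify a region of depth $R'$, with a number of nodes per point that does not depend on $R$.

**Step 1: reading an action from a graph.** Let $X$ be any finite graph. The *tag* of an edge is the number of 4-cliques that contain it. An edge of tag at least $3$ is a *wire*. Identify the pairs $(e,i)\in\Sigma\times\{1,2,3,4\}$ with distinct integers that are at least $3$.

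A *junction* is a node with exactly $2|\Sigma|$ wires, one of tag $(e,1)$ and one of tag $(e,4)$ for each $e$. For junctions $y,y'$, put $e\cdot y=y'$ if there is a walk from $y$ to $y'$ along four wires with tags $(e,1),\dots,(e,4)$, in this order, whose three inner nodes have no other wires. Such a walk is determined by either end. Each letter therefore acts as a partial injection, and words over $\Sigma\cup\Sigma^{-1}$ act partially, letter by letter.

Let $D_i$ be the set of junctions $y$ such that every word of length at most $(i+1)b$ is defined at $y$, and $\tau\cdot y$ passes the test for every word $\tau$ of length at most $ib$. Words of length at most $b$, including the empty word, map $D_{i+1}$ into $D_i$.

Suppose that $T$ does not halt and that $D_i$ is nonempty. Restrict each letter to the pairs with both ends in $D_i$, and extend it to a permutation of $D_i$. At a point of $D_{i+1}$, words of length at most $b$ act as before, so the point passes. Lemma 1 gives $|D_{i+1}|\le(1-\lambda)|D_i|$. Consequently
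$$|D_R|\le(1-\lambda)^R|X|.\tag{10}$$

**Step 2: the family $\mathbb F$.** Call a node $w$ *certified* if the following hold.

(a) The component of $w$ in the subgraph of tag-2 edges is a path with $r-2$ edges, from $w$ to some node $y$.

(b) Every node reachable from $y$ along at most $R'$ wires is within distance $r-2$ of $w$.

(c) $y\in D_R$.

Whether $w$ is certified depends only on its $(r-1)$-ball. Indeed, every 4-clique through a node within distance $r-2$ of $w$ lies in that ball. The edges at such a node therefore have the same tags in the ball as in $X$. Condition (a) involves only these edges. So does (b), which is checked by a search along wires that stops with failure on reaching distance $r-1$ from $w$. Given (b), condition (c) involves only the wires at the nodes named in (b).

Let $\mathbb F$ consist of all rooted graphs, up to isomorphism, that have a certified root and at most $2^E$ nodes, all within distance $r-1$ of the root. This family is computable once $R$ and $E$ are fixed.

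Every gateway of a scaffold is certified. The map $w\mapsto y$ is injective, since $w$ is the other end of the tag-2 path containing $y$. By (10), if $T$ does not halt, every scaffold has cost at least $(1-\lambda)^{-R}$.

**Step 3: a cheap scaffold when $T$ halts.** Take an action on a finite set $\Omega$ in which every point passes. Build $X$ in three stages.

1. For each $\omega\in\Omega$ and $e\in\Sigma$, join $\omega$ to $e\cdot\omega$ by four consecutive edges through three new nodes. Prescribe the tags $(e,1),\dots,(e,4)$ for these edges. The resulting *core* is simple and bipartite.
2. For each $\omega$, add a new path $\omega=\omega_0,\omega_1,\dots,\omega_{r-2}$, and prescribe tag $2$ for its edges. Join $\omega_1$ to every other core node within distance $R'$ of $\omega$ in the core.
3. For each edge with prescribed tag $i$, add $i$ disjoint pairs of adjacent new nodes. Join each new node to both ends of the edge.

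After stage 2 there is no 4-clique. This is because the core is bipartite, the nodes $\omega_1$ are pairwise nonadjacent, and no $\omega_i$ with $i\ge2$ lies in a triangle. Each pair added in stage 3 creates exactly one 4-clique. Thus the prescribed tags are the actual tags, and all other edges have tag $0$ or $1$.

The junctions are the points of $\Omega$, with the given action, so $D_R=\Omega$. Each $\omega_{r-2}$ is certified: it is at distance $r-3$ from $\omega_1$, which is adjacent to all the nodes in (b). Take $W=\{\omega_{r-2}:\omega\in\Omega\}$. Two nodes of $W$ are at distance at least $2(r-3)+2\ge r-1$.

The graph has $s|\Omega|$ nodes, where $s$ is computable from $\Sigma$ and $r$ and does not depend on $R$. A ball of radius $R'$ in the core has at most $(2|\Sigma|+1)^{R'}$ nodes. Every degree in $X$ exceeds this number by at most a constant computable from $\Sigma$. Hence each $(r-1)$-ball has at most $2^{E_0(R+1)}$ nodes, for an integer $E_0\ge1$ computable from $\Sigma$, $b$ and $r$. With $E=E_0(R+1)$, the pair $(X,W)$ is a scaffold of cost $s$.

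**Step 4: choice of $R$.** The numbers $s$ and $E_0$ are computable without knowing whether $T$ halts. Take the least $R$ with $(1-\lambda)^{-R}\ge CsE_0(R+1)$. Steps 2 and 3 then give the two assertions of the lemma. ∎
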